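# Distance to the MAP Trajectory: A Short Proof of Variance Collapse in Moment Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment propagation estimates the epistemic uncertainty of a flow matching model by carrying a Gaussian belief through its ODE solver. However, Saavedra-Ruiz et al. (2026) proved that the total variance reported by BayesDiff is at most $e^{2L}\bar\sigma_{\max}^2/T$ after $T$ Euler steps, so it disappears on fine grids. Their proof rests on a covariance decomposition and a transport lemma. We show that neither is needed if one follows the mean squared distance to the deterministic trajectory instead of the variance. With this change we: i) prove their theorem by one three-line calculation, under the same assumptions and with the same constant; ii) obtain a stronger conclusion, which also locates the mean of the belief; and iii) recover their two corollaries and their companion bound for Coherent Moment Propagation in a few lines each.

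## 1 Introduction

Flow matching models (Lipman et al., 2023) generate a sample by integrating a learned velocity field, so uncertainty about the weights reaches the output through an ODE solver. BayesDiff (Kou et al., 2024) tracks such uncertainty by fitting a Gaussian to the state after every solver step. Saavedra-Ruiz et al. (2026, Theorem 1) showed that this procedure suffers from *variance collapse*: for a Lipschitz field with bounded predictive variance, the total variance after $T$ Euler steps is $O(1/T)$.

Their proof, the only one we know of, follows the variance from step to step. Most of its work arises because a variance is measured from the mean, and the mean does not commute with a nonlinear map. The variance update must first be split into conditional covariances and reassembled. A separate lemma then moves the center to a point where the Lipschitz condition applies.

To avoid this work, we measure squared distance from a center fixed in advance, the Euler trajectory of the pre-trained (MAP) weights. This comparison is standard for noisy dynamical systems and randomized integrators (Pham, 2008; Conrad et al., 2017). Our observation is that it applies directly to BayesDiff, because neither fitting a Gaussian nor discarding correlations changes the mean squared distance to a fixed point.

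The paper makes three contributions:

1. A shorter proof of variance collapse, with no auxiliary proposition or lemma (Appendix A.1);
2. The same bound for the total variance *plus* the squared distance of the mean from the MAP sample (Theorem 1); and
3. Short proofs of the extensions to full covariances and diffusion samplers, and of the bound for Coherent Moment Propagation (CoMP).

## 2 Preliminaries

**Flow matching.** We use the setting of Saavedra-Ruiz et al. (2026). Let $u_\theta(x,t)$ be a velocity field on $\mathbb R^D\times[0,1]$ with pre-trained weights $\theta_{\rm MAP}$. Fix a starting point $x_0$ and an integer $T\ge1$, and put $\Delta t\triangleq1/T$ and $t_i\triangleq i\Delta t$. The Euler map and the *MAP trajectory* are

$$
h_i(x)\triangleq x+\Delta t\,u_{\theta_{\rm MAP}}(x,t_i),\qquad \bar x_0\triangleq x_0,\qquad \bar x_{i+1}\triangleq h_i(\bar x_i). \tag{1}
$$

**Laplace approximation.** The weight posterior is approximated by $\mathcal N(\theta_{\rm MAP},\Sigma_\theta)$. Write $J^\theta$ for the Jacobian of the velocity in the weights at $\theta_{\rm MAP}$. The predictive variances $\gamma_d^2(x,t)$, for $d=1,\dots,D$, are the diagonal entries of $J^\theta\Sigma_\theta(J^\theta)^{\mathsf T}$.

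**The BayesDiff recursion.** At step $i$, the state and velocity have the joint law

$$
x_i\sim\mathcal N(m_i,P_i),\qquad u_i\mid x_i\sim\mathcal N\big(u_{\theta_{\rm MAP}}(x_i,t_i),\ \operatorname{diag}\gamma^2(x_i,t_i)\big). \tag{2}
$$

Starting from $m_0=x_0$ and $P_0=0$, each new belief is assigned the mean and the coordinate variances of $x_i+\Delta t\,u_i$:

$$
\begin{aligned}
m_{i+1}&=m_i+\Delta t\,\mathbb E[u_i],\\
P_{i+1}&=P_i+2\Delta t\operatorname{diag}\operatorname{Cov}(x_i,u_i)+\Delta t^2\operatorname{diag}\operatorname{Cov}(u_i).
\end{aligned} \tag{3}
$$

**The CoMP recursion.** CoMP draws a single $\delta\theta\sim\mathcal N(0,\Sigma_\theta)$ and linearizes the sampler along the MAP trajectory:

$$
\delta x_0=0,\qquad \delta x_{i+1}=A_i\,\delta x_i+B_i\,\delta\theta,\qquad A_i\triangleq I+\Delta t\,J_i^x,\quad B_i\triangleq\Delta t\,J_i^\theta. \tag{4}
$$

Here $J_i^x$ and $J_i^\theta$ are the state and weight Jacobians at $(\bar x_i,t_i,\theta_{\rm MAP})$. CoMP computes $P_i=\operatorname{Cov}(\delta x_i)$ and $C_i=\operatorname{Cov}(\delta x_i,\delta\theta)$ by

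$$
\begin{aligned}
C_{i+1}&=A_iC_i+B_i\Sigma_\theta,\\
P_{i+1}&=A_iP_iA_i^{\mathsf T}+A_iC_iB_i^{\mathsf T}+B_iC_i^{\mathsf T}A_i^{\mathsf T}+B_i\Sigma_\theta B_i^{\mathsf T}.
\end{aligned} \tag{5}
$$

## 3 Distance to the MAP Trajectory

This section introduces the quantity that replaces the variance and states the resulting bounds.

**A quantity that moment matching preserves.** For a square-integrable random vector $X$ and a fixed point $c$, expanding the square around $\mathbb EX$ gives the bias–variance identity

$$
\mathbb E\|X-c\|^2=\|\mathbb EX-c\|^2+\operatorname{tr}\operatorname{Cov}(X). \tag{6}
$$

The left side therefore depends only on the mean and coordinate variances of $X$, which are exactly what BayesDiff retains. We follow

$$
r_i\triangleq\mathbb E\|x_i-\bar x_i\|^2=\|m_i-\bar x_i\|^2+\operatorname{tr}P_i. \tag{7}
$$

**The belief collapses onto the MAP sample.** The assumptions are those of Saavedra-Ruiz et al. (2026):

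- **(A1)** *Lipschitz field.* For every $t$, the map $x\mapsto u_{\theta_{\rm MAP}}(x,t)$ is $L$-Lipschitz.
- **(A2)** *Bounded predictive variance.* For all $x$ and $t$, $\sum_d\gamma_d^2(x,t)\le\bar\sigma_{\max}^2$.

**Theorem 1 (Variance collapse).** *If (A1) and (A2) hold, then for every $T\ge1$ the output of (3) obeys*

$$
\operatorname{tr}P_T+\|m_T-\bar x_T\|^2\;\le\;e^{2L}\,\frac{\bar\sigma_{\max}^2}{T}. \tag{8}
$$

Dropping the second term on the left gives Theorem 1 of Saavedra-Ruiz et al. (2026).

*Proof sketch.* An Euler step multiplies $r_i$ by at most $(1+L\Delta t)^2$ and adds at most $\Delta t^2\bar\sigma_{\max}^2$. Fitting the next Gaussian changes nothing. The complete proof is in Appendix A.1, followed by the extensions to other beliefs (Corollary 1) and to diffusion samplers (Corollary 2).

**Reusing the weight draw.** In (4), $\delta x_i$ is already a displacement from the MAP trajectory, so we can follow its mean square as well. Its two summands are now correlated, and we combine them by the triangle inequality. This recovers Theorem 2 of Saavedra-Ruiz et al. (2026).

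**Theorem 2 (Bound for CoMP).** *If (A1) and (A2) hold, then the output of (5), started from $P_0=0$ and $C_0=0$, obeys*

$$
\operatorname{tr}P_T\le e^{2L}\bar\sigma_{\max}^2. \tag{9}
$$

*If instead $C_i$ is set to zero at every step, then $\operatorname{tr}P_T\le e^{2L}\bar\sigma_{\max}^2/T$.*

The proof is in Appendix A.2.

## 4 Evaluation

We compare the argument with the original through two questions:

- **Q1:** Which steps are removed? (§4.1)
- **Q2:** Does the shorter argument lose any precision? (§4.2)

### 4.1 Steps removed

The table lists the steps in Appendix A.1 of Saavedra-Ruiz et al. (2026).

| Original proof | Present proof |
|---|---|
| Expand the trace into three covariance terms (Proposition 1) | Not needed |
| Apply the law of total covariance to $\operatorname{Cov}(x_i,u_i)$ | Not needed |
| Apply the law of total variance to $\operatorname{Cov}(u_i)$ | Use (6) given $x_i$ |
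| Reassemble three terms into $\operatorname{Cov}(h_i(x_i))$ | Not needed |
| Use (6) to recenter from $\mathbb E\,h_i(x_i)$ to $h_i(m_i)$, discarding a remainder (Lemma 1) | No recentering; (6) shows that the Gaussian fit preserves $r_{i+1}$ |
| Bound the Lipschitz constant of $h_i$ | Same |
| Sum a scalar recursion | Same |

The saving has one cause. The quantity $r_i$ is the expectation of a fixed function, so it can be bounded one state at a time and then averaged. Every tool we use also appears in the original proof, and no further result is invoked in place of the steps removed.

For Theorem 2, the original first derives a closed form for $P_T$ in terms of products of transition matrices (Proposition 2 there). It then estimates this form using matrix square roots and Frobenius norms. Applying the triangle inequality at each step makes the closed form unnecessary.

### 4.2 Tightness

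Take $D=1$ and $u_\theta(x,t)=Lx+\theta$ with $\theta\sim\mathcal N(0,\bar\sigma_{\max}^2)$. This is the linear example of Ridderbusch et al. (2023) with the sign of the drift reversed. Here $m_i=\bar x_i$, and the one-step estimate (10) below is an equality, so BayesDiff returns

$$
\operatorname{tr}P_T=r_T=\frac{\bar\sigma_{\max}^2}{T^2}\sum_{k=0}^{T-1}\Big(1+\frac LT\Big)^{2k}.
$$

Before its final rounding, the proof thus gives the exact worst case for every $L$ and $T$. When $L=0$, both (8) and (9) are equalities.

## 5 Related Work

Underestimation of uncertainty by moment propagation was studied earlier for Gaussian process dynamics. Hewing et al. (2020) showed that treating successive model evaluations as independent can greatly shrink the predicted spread. Ridderbusch et al. (2023) computed, for a scalar linear model, a propagated variance that vanishes with the Euler step, and corrected it with the covariance between state and model. Saavedra-Ruiz et al. (2026) proved the general nonlinear bound for BayesDiff and introduced CoMP. The variance bounds in Theorems 1 and 2, and the full-covariance and diffusion extensions, are theirs.

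Mean-square comparison with a noise-free trajectory is classical. Pham (2008, Corollary 1) uses it for contracting discrete-time systems, and Conrad et al. (2017) use it for randomized ODE solvers. Lie et al. (2019, Theorems 3.4 and 3.5) lose half an order when the noise is no longer independent and centered, which parallels the gap between (8) and (9). These works follow a random trajectory whose law is never refitted. We borrow their choice of quantity and note that it survives the refitting in (3). None of their results is used in our proofs.

## 6 Limitations

The original proof is already elementary, and ours ends with the same scalar recursion. The simplification lies in how that recursion is reached. Like the original theorems, ours assume global bounds and exact expectations, so they do not account for Monte Carlo error from finitely many particles. Theorem 2 concerns the linearized recursion (5) and makes no claim about the unscented variant of CoMP.

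## 7 Conclusion

Moment matching preserves the mean squared distance to the MAP trajectory. Following this distance reduces variance collapse to one calculation. It also shows that the BayesDiff belief concentrates at the sample the pre-trained model would have produced without any weight uncertainty.

## A Appendix

### A.1 Variance collapse

**Proof of Theorem 1.** Put $\rho\triangleq1+L\Delta t$. Then $\rho^T\le e^L$, and each $h_i$ is $\rho$-Lipschitz by (A1). With $r_i=\mathbb E\|x_i-\bar x_i\|^2$ and $\bar x_{i+1}=h_i(\bar x_i)$,

$$
\begin{aligned}
r_{i+1}&=\mathbb E\,\|x_i+\Delta t\,u_i-h_i(\bar x_i)\|^2\\
&=\mathbb E\Big[\|h_i(x_i)-h_i(\bar x_i)\|^2+\Delta t^2\sum\nolimits_d\gamma_d^2(x_i,t_i)\Big]\\
&\le\rho^2r_i+\Delta t^2\bar\sigma_{\max}^2 .
\end{aligned} \tag{10}
$$

The first line holds by (6), since $x_{i+1}$ and $x_i+\Delta t\,u_i$ have the same mean and coordinate variances. The second is (6) applied given $x_i$, under the law (2). The third uses the Lipschitz bound and (A2). Since $r_0=0$,

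$$
\operatorname{tr}P_T+\|m_T-\bar x_T\|^2=r_T\le\Delta t^2\bar\sigma_{\max}^2\sum_{k=0}^{T-1}\rho^{2k}\le e^{2L}\,\frac{\bar\sigma_{\max}^2}{T}.\qquad\blacksquare
$$

**Corollary 1 (Other beliefs).** *The bound (8) holds whenever each $x_{i+1}$ is assigned a law with the same mean as $x_i+\Delta t\,u_i$ and no larger total variance. In particular, it holds when the full covariance is propagated.*

*Proof.* By (6), the first line of (10) holds with $\le$. The rest is unchanged. $\blacksquare$

This also covers the variant of BayesDiff that keeps only the conditional predictive part of $\operatorname{Cov}(u_i)$, provided its variances stay nonnegative so that the next belief is defined.

For diffusion samplers, the velocity is replaced by the drift $b_\theta(x,t)=-f(t)x-\kappa(t)\epsilon_\theta(x,t)$. Here $\epsilon_\theta$ is the noise predictor, $f$, $g$ and $\sigma_t$ describe the noise schedule, and $\kappa(t)=g(t)^2/\sigma_t$. Following Saavedra-Ruiz et al. (2026), we take $f$, $g$ and $\kappa$ to be bounded. If $\epsilon_\theta$ satisfies (A1) and (A2) with constants $L_\epsilon$ and $\bar\sigma_\epsilon$, then $b_\theta$ satisfies them with $L=\sup|f|+L_\epsilon\sup|\kappa|$ and $\bar\sigma_{\max}=\bar\sigma_\epsilon\sup|\kappa|$.

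**Corollary 2 (Diffusion samplers).** *Let $u_\theta=b_\theta$ satisfy (A1) and (A2). Assign to each new belief the mean and coordinate variances of $x_i+\Delta t\,u_i+\sqrt{\Delta t}\,g(t_i)\eta_i$, where $\eta_i\sim\mathcal N(0,I)$ is independent of $(x_i,u_i)$. Then*

$$
\operatorname{tr}P_T+\|m_T-\bar x_T\|^2\le e^{2L}\Big(\frac{\bar\sigma_{\max}^2}{T}+D\,\Delta t\sum_{i=0}^{T-1}g(t_i)^2\Big).
$$

*Proof.* Given $x_i$, the update still has mean $h_i(x_i)$, and its total variance increases by $D\,\Delta t\,g(t_i)^2$. Hence (10) becomes

$$
r_{i+1}\le\rho^2r_i+\Delta t^2\bar\sigma_{\max}^2+D\,\Delta t\,g(t_i)^2.
$$

Iterating from $r_0=0$ multiplies each added term by at most $\rho^{2T}\le e^{2L}$. $\blacksquare$

### A.2 Bound for CoMP

**Proof of Theorem 2.** The vector $\delta x_i$ in (4) is centered, so $s_i\triangleq(\mathbb E\|\delta x_i\|^2)^{1/2}$ satisfies $s_i^2=\operatorname{tr}P_i$. By (A1), $\|A_i\|\le\rho$ in operator norm. By (A2),

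$$
\mathbb E\|B_i\,\delta\theta\|^2=\Delta t^2\sum\nolimits_d\gamma_d^2(\bar x_i,t_i)\le\Delta t^2\bar\sigma_{\max}^2.
$$

The triangle inequality for the root-mean-square norm, applied to (4), gives

$$
s_{i+1}\le\rho\,s_i+\Delta t\,\bar\sigma_{\max}.
$$

Since $s_0=0$, we get $s_T\le T\rho^T\Delta t\,\bar\sigma_{\max}\le e^L\bar\sigma_{\max}$, which is (9).

With $C_i$ set to zero, the update for $P_i$ in (5) is the covariance recursion of (4) with a fresh independent $\delta\theta$ at every step. The two summands in (4) are then independent and centered, so their mean squares add:

$$
s_{i+1}^2\le\rho^2s_i^2+\Delta t^2\bar\sigma_{\max}^2.
$$

This is the recursion (10), and so $\operatorname{tr}P_T\le e^{2L}\bar\sigma_{\max}^2/T$. $\blacksquare$
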